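\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\Loc}{\mathrm{Local}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\Alg}{\texttt{SharpMe}}

\title{Optimal Speedup for Personalized Federated Learning\\ with Moreau Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

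\begin{document}
\maketitle

\begin{abstract}
The pFedMe method personalizes federated learning (FL) by minimizing an average of Moreau envelopes. For strongly convex losses, its guarantee stops at an error floor that does not decrease with the number of rounds $T$, local updates $R$, or clients $N$. We give an accelerated algorithm, \Alg, that has no floor and uses no more samples or communication per round. It assumes convex sample losses, but neither smoothness nor bounded gradients. With $S$ clients per round and condition number $\kappa_F$, it divides the sampling part of the floor by $TR\min\{S,\kappa_FS/N,T\}$. We prove that the first two entries of this minimum are optimal for all algorithms, up to constants, once $T\gtrsim(N/S)\log N$. The third is optimal for one-pass span algorithms up to a factor $\log^2(2S)$. In particular, under full participation the best possible speedup from $N$ clients is $\min\{N,\kappa_F\}$.
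\end{abstract}

\section{Introduction}

When clients hold different data distributions, one shared model may serve many of them poorly. Dinh, Tran and Nguyen \cite{pfedme} give each client its own model and tie it to a global model by a quadratic penalty of weight $\lambda$. Eliminating the personalized models leaves an average $F$ of Moreau envelopes, which their algorithm pFedMe minimizes by solving proximal problems on mini-batches.

The solution of a mini-batch proximal problem is biased. As a result, the strongly convex guarantee \cite[Theorem~1]{pfedme} contains a term that never vanishes, and the speedups derived from it apply only to the other terms. Averaging over clients reduces variance, but it need not reduce this bias. So we ask: \emph{with a fixed sample budget per round, how fast can the whole error decrease, and how much can additional clients help?}

\textbf{This paper makes three contributions.} First, we design \Alg, which runs an accelerated method with control variates on a sequence of increasingly sharp envelopes. Each client keeps an offset that compensates for the sharpening, so the objective $F$ stays the same while the bias shrinks.

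Second, we prove a rate with no floor and no logarithmic factors (Theorem~\ref{th:upper}). It covers every $\lambda>0$, client sampling, and inexact local solves. Client heterogeneity enters only an exponentially decaying term, and the personalized models converge to their own optima.

Finally, we prove lower bounds for each of the three sampling-noise terms in this rate (Theorem~\ref{th:lower}). They show that linear speedup ends at about $\kappa_F$ clients. This holds even for smooth losses in dimension $O(\log N)$, and even if all samples are pooled at the server.

\section{Related Work}

\textbf{Rates for the penalized objective.} Hanzely et al.\ \cite{hhhr} found the optimal number of rounds for smooth losses with full participation and exact or finite-sum oracles. Hanzely, Zhao and Kolar \cite{hzk} treat streaming gradients by an unaccelerated local SGD method, again with smooth losses and all clients. Mishchenko et al.\ \cite{mhr} reduce the neighborhood caused by inexact solves when $\lambda$ is large compared with the smoothness constant. We use their observation that a gradient at an inexact proximal point is an exact envelope gradient at a nearby center. Yu et al.\ \cite{yu} prove linear convergence for smooth losses, up to a noise ball when mini-batches are used. To our knowledge, the optimal stochastic error for this objective has not been determined before.

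\textbf{Smoothing, acceleration, and control variates.} Envelopes of sample losses appear in \cite{pn}. They were combined with acceleration for Lipschitz losses in \cite{graph}, and envelopes of mini-batch losses were accelerated under interpolation in \cite{interp}. Those works learn a single model. Our inner loop draws on the gradient table of SAGA \cite{saga}, the negative momentum of Katyusha \cite{katyusha}, and ADIANA \cite{adiana}. Its noiseless rate has the form obtained for ADIANA in \cite{hhy}. The stage schedule follows \cite{masg}. The stochastic method of \cite{rgem} requires unbiased gradients of smooth components, which are unavailable here. Multilevel estimators \cite{asi} nearly remove the bias of envelope gradients, but some of their calls use many samples, so they do not respect a fixed budget per client.

\textbf{Lower bounds.} Wang and Yang \cite{alexr} obtain a sample complexity with two terms analogous to our first two, for coupled compositional problems. Their lower bound is for a span-type update scheme. Our lower bound for these terms holds for every estimator. It compares two priors, as in the estimation of nonsmooth functionals \cite{cailow}, and builds them by soft covering \cite{wyner}. For the third term we adapt the random chains of \cite{arjevani,wbss} to proximal oracles.

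\section{Personalized Federated Learning with Sharpened Envelopes (\Alg)}

\subsection{\Alg: Problem Formulation}

Write $\avg_i$ for $\frac1N\sum_{i=1}^N$ and let $M_\rho f(x)=\min_\theta\{f(\theta)+\frac\rho2\norm{\theta-x}^2\}$. Client $i$ has loss $f_i(\theta)=\E\tilde f_i(\theta;\xi_i)$. The problem of \cite{pfedme} is
\[
\min_w F(w):=\avg_iF_i(w),\qquad F_i:=M_\lambda f_i .
\]

\begin{assumption}[Convexity]\label{as:cvx}
Each $f_i$ is $\mu$-strongly convex. Each sample loss $\tilde f_i(\cdot;\xi_i)$ is convex and differentiable.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
For every $\theta$, $\E\nabla\tilde f_i(\theta;\xi_i)=\nabla f_i(\theta)$ and $\E\norm{\nabla\tilde f_i(\theta;\xi_i)-\nabla f_i(\theta)}^2\le\gamma_f^2$.
\end{assumption}

Convexity of the sample losses is our one addition to the hypotheses of \cite[Theorem~1]{pfedme}. That paper supposes only that the regularized mini-batch problems are strongly convex. Our condition holds for the regularized logistic regression used there.

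Each $F_i$ is $\lambda$-smooth and $\mu_F$-strongly convex \cite[Proposition~1]{pfedme}, where
\[
a:=\frac{\lambda}{\lambda+\mu},\qquad \mu_F:=a\mu,\qquad \kappa_F:=\frac{\lambda}{\mu_F}=1+\frac\lambda\mu .
\]
Let $w^*$ minimize $F$, and put $F^*=F(w^*)$ and $v_i^*=\nabla F_i(w^*)$. The optimal personalized models are $\theta_i^*=w^*-v_i^*/\lambda$. They satisfy $\nabla f_i(\theta_i^*)=v_i^*$, $\avg_iv_i^*=0$ and $\avg_i\theta_i^*=w^*$. For a starting point $w_0$, define
\[
\Delta_0=\norm{w_0-w^*}^2,\qquad \sigma_*^2=\avg_i\norm{v_i^*}^2,\qquad E_0=\lambda\Delta_0+\frac{\sigma_*^2}{2\lambda}.
\]

In a round of pFedMe, a client solves $R$ proximal problems, each on $|\mathcal D|$ fresh samples, to squared gradient norm $\nu$. With server step $\beta\ge1$, the bound of \cite[Theorem~1(a)]{pfedme} on the expected objective gap is
\begin{equation}\label{eq:old}
\tilde O\Bigl(\mu_F\Delta_0e^{-cT/(\kappa_F+\kappa_F^2/\beta)}+\frac{(N/S-1)\sigma_*^2}{\mu_FTN}+\frac{(R\sigma_*^2+\lambda^2\delta^2)\kappa_F}{R(T\beta\mu_F)^2}+\frac{\lambda^2\delta^2}{\mu_F}\Bigr),
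\end{equation}
where $\lambda^2\delta^2=2a^2(\gamma_f^2/|\mathcal D|+\nu)$. Throughout, $c$ and $C$ denote positive universal constants.

We work in the following protocol. In each round, an independent uniformly random set of $S$ clients participates. Each participant draws $B:=R|\mathcal D|$ fresh independent samples, and the other clients draw none. We write
\[
q=\frac SN,\quad \sigma^2=\frac{\gamma_f^2}{B},\quad \bar\sigma^2=2\sigma^2+2\nu,\quad
\Gamma=\frac{a^2\sigma^2}{\mu_F}=\frac{\mu_F\sigma^2}{\mu^2},\quad
T_0^2=\kappa_F+\frac{\kappa_FN}{S^2}+\frac{N^2}{S^2}.
\]
With exact solves, the floor in \eqref{eq:old} equals $2R\Gamma$.

\subsection{\Alg: Algorithm}

A participant makes one call to a routine $\Loc_i(x,\rho)$. The routine forms the average $\tilde f_i(\cdot;D)$ of $B$ fresh sample losses, finds $\tilde\theta$ with
\begin{equation}\label{eq:local}
\norm{\nabla\tilde f_i(\tilde\theta;D)+\rho(\tilde\theta-x)}^2\le\nu ,
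\end{equation}
and returns $g=\nabla\tilde f_i(\tilde\theta;D)$. Thus the $R$ small problems of pFedMe are merged into one. We always take $\rho\ge\lambda$, so the merged problem is at least as strongly regularized.

\begin{lemma}\label{lem:oracle}
Fix $\rho>0$ and $x$. Let $g=\Loc_i(x,\rho)$, $\bar g=\E g$, and $h_i=\E_D[M_\rho\tilde f_i(\cdot;D)]$.
\begin{enumerate}
\item[(a)] $h_i$ is convex and $\rho$-smooth. At every point, $M_\rho f_i-\frac{\sigma^2}{2\rho}\le h_i\le M_\rho f_i$ and $\norm{\nabla h_i-\nabla M_\rho f_i}\le\sigma$.
\item[(b)] $\E\norm{g-\nabla M_\rho f_i(x)}^2\le\bar\sigma^2$.
\item[(c)] There is a deterministic affine function $\ell_i$ with gradient $\bar g$ such that, for all $z$,
\[
\ell_i(z)+\frac{\norm{\nabla h_i(z)-\bar g}^2}{2\rho}\le h_i(z)\le\ell_i(z)+\rho\norm{z-x}^2+\frac\nu\rho .
\]
\end{enumerate}
\end{lemma}

The sampling bias therefore amounts to replacing $M_\rho f_i$ by one fixed convex function within $\sigma^2/(2\rho)$ of it. To increase $\rho$ without changing $F$, we use
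\begin{equation}\label{eq:semi}
F_i(w)=\min_u\Bigl\{M_\rho f_i(w+u)+\frac\alpha2\norm u^2\Bigr\},\qquad \frac1\alpha=\frac1\lambda-\frac1\rho .
\end{equation}
For $\rho\ge2\lambda$ we have $\lambda\le\alpha\le2\lambda\le\rho$. Algorithm~\ref{alg} works with joint vectors $\x=(w,u_1,\dots,u_N)$. We write $P_i\x=w+u_i$, $U_i\x=u_i$, and $n_0=\lceil6400\,T_0\rceil$. The constants are not optimized.

\begin{algorithm}[t]
\caption{One stage of \Alg}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} length $n\ge n_0$, global model $w$, client vectors $v_1,\dots,v_N$
\State $\tau=320/n$, \ $\rho=2\lambda(n/n_0)^2$, \ $\alpha=(1/\lambda-1/\rho)^{-1}$
\State $\x_0=\z_0=\s_0=(w,-v_1/\alpha,\dots,-v_N/\alpha)$, and $c_i=v_i$ for all $i$
\For{$t=0$ to $n-1$}
\State $\y_t=\tau\z_t+\frac q2\s_t+(1-\tau-\frac q2)\x_t$
\State Each participant computes $g_i=\Loc_i(P_i\y_t,\rho)$ and $\hat g_i=c_i+(g_i-c_i)/q$, then sets $c_i\leftarrow g_i$
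\State For every other client, $\hat g_i=c_i$
\State $G_t=\bigl(\avg_i\hat g_i/\mu_F,\ ((\hat g_i+\alpha U_i\y_t)/\lambda)_{i\le N}\bigr)$
\State $\z_{t+1}=\z_t-\tau G_t$, \ $\x_{t+1}=\y_t-\tau^2G_t$, \ $\s_{t+1}=(1-q)\s_t+q\x_t$
\EndFor
\State Set $(w,u_1,\dots,u_N)=\frac1n\sum_{t<n}\x_t$ and \textbf{return} $w$ and $v_i=-\alpha u_i$
\end{algorithmic}
\end{algorithm}

\textbf{The case $\lambda\ge\mu$.} Start from $w_0$ and $v_i=0$. Run $\lfloor T/(2n_0)\rfloor$ stages of length $n_0$. Then run stages of lengths $2n_0,4n_0,\dots$ as long as the length is at most $T/4$. This takes at most $T$ rounds. Output $w$ and $\theta_i=w-v_i/\lambda$.

A participant receives the $w$-block of $\y_t$ and uploads $g_i-c_i$. All updates are linear, so from these uploads the server can track $\avg_ic_i$ and the averages of the $u$-blocks. The updates of an idle client involve only its own state, and it can replay them when it next participates.

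\textbf{The case $\lambda<\mu$.} Here $\kappa_F<2$ and momentum is unnecessary. Start from $\theta_i=w_0$, and let the server maintain $w=\avg_i\theta_i$. In round $t$, each participant sets
\begin{equation}\label{eq:small}
x_i=\theta_i-\frac\lambda{\rho_t}(\theta_i-w),\qquad
\theta_i\leftarrow x_i-\frac{\Loc_i(x_i,\rho_t)}{\rho_t},\qquad
\rho_t=\mu\Bigl(1+\frac q8\bigl(t-\lceil T/2\rceil\bigr)_+\Bigr),
\end{equation}
and uploads the change in $\theta_i$. The outputs are the final $w$ and $\theta_i$.

\section{\Alg: Convergence Analysis}

We measure the progress of the stages by
\[
\Gap_\rho(\x)=\avg_i\Bigl[M_\rho f_i(w+u_i)+\frac\alpha2\norm{u_i}^2\Bigr]-F^*.
\]
When $u_i=-v_i/\alpha$, we also write $\Gap_\rho(w,v)$. The next lemma shows that this quantity controls both kinds of model, and that sharpening the envelope changes it by a bounded factor.

\begin{lemma}\label{lem:gap}
For $\rho\ge2\lambda$:
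\begin{enumerate}
\item[(a)] $\Gap_\rho(w,v)\ge F(w)-F^*$ and $\Gap_\rho(w,v)\ge\frac1{2\alpha}\avg_i\norm{v_i-v_i^*}^2$;
\item[(b)] $\Gap_{4\rho}(w,v)\le10\,\Gap_\rho(w,v)$;
\item[(c)] $\Gap_\rho(w^*,v^*)=0$ and $\Gap_{2\lambda}(w_0,0)\le E_0$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Convergence of \Alg]\label{th:upper}
Let Assumptions~\ref{as:cvx} and~\ref{as:var} hold, let $\lambda>0$ and $T\ge2n_0$, and define
\[
\varepsilon_T:=E_0\,e^{-cT/T_0}+\frac{\Gamma}{T}\Bigl(\frac1S+\frac{N}{\kappa_FS}+\frac1T\Bigr)+\frac{a^2\nu\,T_0^2}{\lambda T}.
\]
The outputs of \Alg\ satisfy
\[
\text{(a)}\quad \E[F(w)-F^*]\le C\varepsilon_T,\qquad\qquad
\text{(b)}\quad \avg_i\E\norm{\theta_i-\theta_i^*}^2\le C\varepsilon_T/\mu_F .
\]
\end{theorem}

\begin{remark}
Every term of $\varepsilon_T$ tends to zero with $R$, $|\mathcal D|$ and $\nu$ fixed. The client-sampling and client-drift terms of \eqref{eq:old}, which contain $\sigma_*^2$ and decay polynomially, are gone. For $S=N$, the time scale of the exponential term falls from at least $\kappa_F$ to $O(\sqrt{\kappa_F})$. Part (b) gives convergence to the optimal personalized models, whereas \cite[Theorem~1(b)]{pfedme} places them in a ball around $w^*$.
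\end{remark}

For the lower bounds, an \emph{arbitrary algorithm} outputs any randomized function of all sample losses drawn in the protocol. A \emph{one-pass span algorithm} starts from zero and forms vectors in two ways. It may take linear combinations of available vectors. A participant may also take a gradient or a proximal point, at an available vector, of a nonnegative combination of the losses it drew in the current round. Any number of these operations is allowed, and all vectors are shared between rounds. \Alg\ with $w_0=0$ and a gradient-based inner solver is of this type.

\begin{theorem}[Lower bounds]\label{th:lower}
Fix $\lambda,\mu,\gamma_f>0$ and positive integers $S\le N$, $B$, $T$. In each part there is an instance satisfying Assumptions~\ref{as:cvx} and~\ref{as:var}, with $w_0=0$ and $E_0\le\kappa_F\sigma^2/(\mu qT)$, on which the output $\hat w$ obeys the stated bound.
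\begin{enumerate}
\item[(a)] For an arbitrary algorithm,
\[
\mu_F\E\norm{\hat w-w^*}^2\ge c\,\Gamma\Bigl(\frac1{ST}+\frac1{\kappa_F\min\{T,\ qT+\log(2N)\}}\Bigr).
\]
The instance has dimension $O(\log(2N))$, $(\lambda+2\mu)$-smooth losses, and additive Gaussian gradient noise.
\item[(b)] For a one-pass span algorithm, $\mu_F\E\norm{\hat w-w^*}^2\ge c\,\Gamma/(T^2\log^2(2S))$.
\end{enumerate}
\end{theorem}

These bounds apply to both parts of Theorem~\ref{th:upper}. Indeed, $F(\hat w)-F^*\ge\frac{\mu_F}2\norm{\hat w-w^*}^2$, and $\avg_i\norm{\theta_i-\theta_i^*}^2\ge\norm{\avg_i\theta_i-w^*}^2$. Comparing the two theorems gives the following.

\begin{corollary}\label{cor}
Let $\nu=0$, and fix a positive upper bound on $E_0$ and all parameters except $T$. For all sufficiently large $T$, the minimax expected objective gap is, up to universal constants,
\[
\frac{a^2\gamma_f^2}{\mu_F\,|\mathcal D|}\cdot\frac1{TR\,\min\{S,\ \kappa_FS/N\}} .
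\]
\end{corollary}

\begin{remark}
As written in \cite{pfedme}, pFedMe lets all $N$ clients draw samples in each round, although only $S$ upload. Theorem~\ref{th:lower}(a) with $S=N$ covers that protocol and gives the bound $c\Gamma/(T\min\{N,\kappa_F\})$. Hence, when $\gamma_f>0$, no algorithm can attain the rate $O(1/(TRN)^2)$ of \cite[Corollary~1]{pfedme} for the total error.
\end{remark}

Theorem~\ref{th:upper} needs $T\gtrsim N/S$, so that a typical client participates repeatedly. For shorter horizons, Lemma~\ref{lem:oracle} still improves \eqref{eq:old}, using no client state.

\begin{proposition}[Short horizons]\label{prop:short}
Under Assumptions~\ref{as:cvx} and~\ref{as:var}, let $w_{t+1}=w_t-\frac\eta S\sum_i\Loc_i(w_t,\lambda)$, where the sum is over participants and $0<\eta\le1/(8\lambda)$. Let $\bar w_T$ be the average of $w_0,\dots,w_{T-1}$ with weights proportional to $(1-\eta\mu_F/4)^{-(t+1)}$. Then
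\[
\E[F(\bar w_T)-F^*]\le\frac{\mu_F\Delta_0}{2(e^{\eta\mu_FT/4}-1)}+8\eta\sigma_S^2+\frac{5(\sigma^2+\nu)}{\lambda},
\]
where $\sigma_S^2=\frac{N/S-1}{N-1}\sigma_*^2$, read as $0$ if $S=N$.
\end{proposition}

With $\eta$ tuned as in \cite{pfedme}, this recovers the first two terms of \eqref{eq:old} and has no third term. For $\lambda\ge\mu$, its floor is smaller by a factor of order $\kappa_F$, and the sampling part of the floor by a factor of order $R\kappa_F$.

\section{Conclusion}

For strongly convex clients with convex sample losses, the error floor of pFedMe can be removed within the same per-round sample and communication budget. The resulting $1/T$ term is minimax optimal up to constants, and under full participation it stops improving at about $\kappa_F$ clients. Our lower bound for the $1/T^2$ term is restricted to one-pass span algorithms and loses $\log^2(2S)$. We do not claim optimality of the exponential term or of the dependence on $\nu$, and we do not treat nonconvex losses.

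\appendix
\section{Proof of the Results}

\subsection{Review of useful existing results}

We use the following standard facts \cite{bc}. For finite convex $f$, the envelope $M_\rho f$ is convex and $\rho$-smooth, with gradient $\rho(x-\theta)$ at $x$, where $\theta$ is the minimizer in its definition. Identity \eqref{eq:semi} follows by minimizing over $u$ first. Every convex $\rho$-smooth function $m$ satisfies
\begin{equation}\label{eq:coco}
\frac{\norm{\nabla m(z)-\nabla m(x)}^2}{2\rho}\le m(z)-m(x)-\ip{\nabla m(x),z-x}\le\frac\rho2\norm{z-x}^2 .
\end{equation}

We write $\Var X=\E\norm{X-\E X}^2$. The mean of a uniform $S$-subset of vectors $b_1,\dots,b_N$ has variance $\frac{N/S-1}{N-1}\avg_i\norm{b_i-\avg_jb_j}^2$ \cite[Lemma~4]{pfedme}, which is at most $\frac1S\avg_i\norm{b_i}^2$. We also use $\mathrm{TV}^2\le\mathrm{KL}/2$ and $\mathrm{KL}\le\chi^2$. Finally, a binomial variable $X$ satisfies $\Pr(X\ge k)\le2^{-k}$ for $k\ge6\E X$ \cite[Theorem~4.4]{mu}.

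\subsection{Proof of Lemma~\ref{lem:oracle}}

\begin{proof}
Write $m_D=M_\rho\tilde f_i(\cdot;D)$. Let $\theta$ be the minimizer defining $M_\rho f_i(x)$. Since $\theta$ does not depend on $D$, the vector $e=\nabla\tilde f_i(\theta;D)-\nabla f_i(\theta)$ has $\E\norm e^2\le\sigma^2$. The function $J=\tilde f_i(\cdot;D)+\frac\rho2\norm{\cdot-x}^2$ is $\rho$-strongly convex with $\nabla J(\theta)=e$. Its minimizer is therefore within $\norm e/\rho$ of $\theta$, and
\[
J(\theta)-\frac{\norm e^2}{2\rho}\le m_D(x)\le J(\theta),\qquad \norm{\nabla m_D(x)-\nabla M_\rho f_i(x)}\le\norm e .
\]
We have $\E J(\theta)=M_\rho f_i(x)$, and $x$ is arbitrary. Taking expectations here and in \eqref{eq:coco} gives $\nabla h_i=\E\nabla m_D$ and proves (a).

Let $r$ be the vector inside the norm in \eqref{eq:local}, and let $x'=x+r/\rho$. Then $g=\rho(x'-\tilde\theta)$. So $\tilde\theta$ is the exact mini-batch proximal point at $x'$, and $g=\nabla m_D(x')$. It follows that $\norm{g-\nabla m_D(x)}^2\le\nu$, which proves (b).

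For (c), set $\ell_i(z)=\E[m_D(x')+\ip{g,z-x'}]$. Apply \eqref{eq:coco} to $m_D$ at $z$ and $x'$ and take expectations. Use Jensen's inequality on the left, and $\frac\rho2\norm{z-x'}^2\le\rho\norm{z-x}^2+\nu/\rho$ on the right.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
Let $e_i(d)=f_i(\theta_i^*+d)-f_i(\theta_i^*)-\ip{v_i^*,d}$, so that $e_i(d)\ge\frac\mu2\norm d^2$ and $e_i(0)=0$. Completing the square gives, for every $\rho>0$,
\begin{equation}\label{eq:shift}
M_\rho f_i\Bigl(\theta_i^*+\frac{v_i^*}\rho+d\Bigr)=f_i(\theta_i^*)+\frac{\norm{v_i^*}^2}{2\rho}+\ip{v_i^*,d}+M_\rho e_i(d).
\end{equation}
Put $b_i=v_i-v_i^*$. We have $\theta_i^*+v_i^*/\rho=w^*-v_i^*/\alpha$ and $F^*=\avg_i[f_i(\theta_i^*)+\norm{v_i^*}^2/(2\lambda)]$. Together with $\avg_iv_i^*=0$, these give
\begin{equation}\label{eq:gap}
\Gap_\rho(w,v)=\avg_i\Bigl[M_\rho e_i\Bigl(w-w^*-\frac{b_i}\alpha\Bigr)+\frac{\norm{b_i}^2}{2\alpha}\Bigr].
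\end{equation}
Part (a) follows from \eqref{eq:semi} and \eqref{eq:gap}.

Replacing $\rho$ by $4\rho$ increases $1/\alpha$ by less than $1/\rho\le1/\alpha$. So the last term of \eqref{eq:gap} at most doubles, and the argument $d_i$ of the envelope moves by a vector $s_i$ with $\norm{s_i}\le\norm{b_i}/\rho$. Since $e_i\ge0$,
\[
M_{4\rho}e_i(d_i+s_i)\le8M_\rho e_i(d_i)+4\rho\norm{s_i}^2\le8M_\rho e_i(d_i)+8\,\frac{\norm{b_i}^2}{2\alpha}.
\]
This proves (b). For (c), use \eqref{eq:gap} with $0\le M_\rho e_i(d)\le\frac\rho2\norm d^2$ and $\avg_iv_i^*=0$, noting that $\alpha=2\lambda$ when $\rho=2\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

\subsubsection{Additional notation}

Fix a stage and condition on its input. Equip joint vectors with the norm
\[
\norm\x_M^2=\mu_F\norm w^2+\lambda\avg_i\norm{u_i}^2
\]
and the associated inner product. Let $\x^*=(w^*,(-v_i^*/\alpha)_i)$ and define the convex function
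\[
\phi(\x)=\avg_i\Bigl[h_i(P_i\x)+\frac\alpha2\norm{U_i\x}^2\Bigr]-F^*+\frac{\sigma^2}{2\rho}.
\]
Lemmas~\ref{lem:oracle}(a) and~\ref{lem:gap}, and strong convexity of $F$, give
\begin{equation}\label{eq:phi}
\tfrac14\norm{\x-\x^*}_M^2\le\Gap_\rho(\x)\le\phi(\x)\le\Gap_\rho(\x)+\frac{\sigma^2}{2\rho},\qquad \phi(\x^*)\le\frac{\sigma^2}{2\rho}.
\end{equation}
Let $\omega=\frac1{\mu_FS}+\frac1{\lambda q}$. Then $T_0^2/\lambda=1/\mu_F+\omega/q$, and the parameters of the stage satisfy
\begin{equation}\label{eq:param}
\tau\le\frac1{20},\qquad \rho\tau^2\Bigl(\frac1{\mu_F}+\frac\omega q\Bigr)\le\frac1{200}.
\end{equation}
Unrolling the update of $\s_t$ gives $\s_t=\sum_k\pi_{t,k}\x_k$ with deterministic convex weights. Let $c_{i,t}$ be the value of $c_i$ at the start of round $t$, and define
\[
W_t=\sum_k\pi_{t,k}\phi(\x_k),\qquad \bar c_{i,t}=\sum_k\pi_{t,k}\nabla h_i(P_i\x_k),\qquad V_t=\avg_i\norm{c_{i,t}-\bar c_{i,t}}^2 .
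\]
Thus $W_{t+1}=(1-q)W_t+q\phi(\x_t)$ and $\bar c_{i,t+1}=(1-q)\bar c_{i,t}+q\nabla h_i(P_i\x_t)$.

For the analysis, let every client compute $g_i$ in round $t$, independently of the choice of participants. Let $\E_t$ and $\Var_t$ be conditional on the earlier rounds, and put $\bar g_i=\E_tg_i$. Lemma~\ref{lem:oracle}(b) gives $\Var_tg_i\le\bar\sigma^2$. Finally, let
\[
Y_t=\avg_i\norm{\bar g_i-\bar c_{i,t}}^2+\avg_i\norm{\bar g_i-\nabla h_i(P_i\x_t)}^2 .
\]

\subsubsection{Supporting lemmas}

\begin{lemma}[Control variates]\label{lem:var}
With $\bar G=\E_tG_t$,
\[
\E_t\norm{G_t-\bar G}_M^2\le\omega(2Y_t+2V_t+\bar\sigma^2),\qquad
\E_tV_{t+1}\le\Bigl(1-\frac q2\Bigr)V_t+5qY_t+q\bar\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $Z=\avg_i\E_t\norm{g_i-c_{i,t}}^2$, so that $Z\le2Y_t+2V_t+\bar\sigma^2$. Independence of the $g_i$ and the subset variance formula give $\Var_t(\avg_i\hat g_i)\le Z/S$. Also $\avg_i\Var_t\hat g_i\le Z/q$. These two variances enter the $M$-norm with weights $1/\mu_F$ and $1/\lambda$, which proves the first claim.

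For the second, fix $i$ and write $d=c_{i,t}-\bar c_{i,t}$, $r_1=\bar g_i-\bar c_{i,t}$, and $r_2=\bar g_i-\nabla h_i(P_i\x_t)$. Splitting into mean and variance,
\[
\E_t\norm{c_{i,t+1}-\bar c_{i,t+1}}^2=\norm{(1-q)d+qr_2}^2+q(1-q)\norm{r_1-d}^2+q\Var_tg_i .
\]
By Young's inequality, the first term is at most $(1-q)^2(1+\frac q4)\norm d^2+5q\norm{r_2}^2$, and $\norm{r_1-d}^2\le\frac54\norm d^2+5\norm{r_1}^2$. The total coefficient of $\norm d^2$ is at most $(1-q)(1+\frac q2)\le1-\frac q2$. Now average over $i$.
\end{proof}

\begin{lemma}[One stage]\label{lem:stage}
The output $(w^+,v^+)$ of a stage of length $n$ satisfies
\[
\E\,\Gap_\rho(w^+,v^+)\le\frac1{80}\Gap_\rho(w,v)+\epsilon(n),\qquad
\epsilon(n):=5\tau\omega\bar\sigma^2+\frac{\sigma^2}\rho+\frac{\nu}{\rho\tau}.
\]
\end{lemma}

\begin{proof}
In the definition of $\phi$, replace $h_i$ by the affine function of Lemma~\ref{lem:oracle}(c) with center $P_i\y_t$, and replace the quadratic term by its tangent at $\y_t$. Call the resulting affine function $\ell$. Its gradient in the $M$-inner product is $\bar G$. Since $\avg_i\norm{P_i\x}^2\le2\norm\x_M^2/\mu_F$ and $\alpha\le2\lambda$, we have for all $\x$
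\begin{equation}\label{eq:model}
\ell(\x)+\frac{\avg_i\norm{\nabla h_i(P_i\x)-\bar g_i}^2}{2\rho}\le\phi(\x)\le\ell(\x)+\frac L2\norm{\x-\y_t}_M^2+\frac\nu\rho,
\qquad L:=\frac{5\rho}{\mu_F}.
\end{equation}

Let $A_t=\frac12\norm{\z_t-\x^*}_M^2$. Apply the upper bound in \eqref{eq:model} at $\x_{t+1}=\y_t-\tau^2G_t$ and expand $A_{t+1}$. Since $L\tau^2\le1$ by \eqref{eq:param},
\[
\E_t[\phi(\x_{t+1})+A_{t+1}]\le A_t+\ell(\y_t)-\tau\ip{\bar G,\z_t-\x^*}_M+\tau^2\E_t\norm{G_t-\bar G}_M^2+\frac\nu\rho .
\]
Because $\ell$ is affine,
\[
\ell(\y_t)-\tau\ip{\bar G,\z_t-\x^*}_M=\tau\ell(\x^*)+\frac q2\sum_k\pi_{t,k}\ell(\x_k)+\Bigl(1-\tau-\frac q2\Bigr)\ell(\x_t).
\]
Apply the lower bound in \eqref{eq:model} to each term, and Jensen's inequality to the sum over $k$. As $1-\tau-\frac q2\ge\frac q4$, the last expression is at most
\[
\frac{\tau\sigma^2}{2\rho}+\frac q2W_t+\Bigl(1-\tau-\frac q2\Bigr)\phi(\x_t)-\frac q{8\rho}Y_t .
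\]

Define $\Psi_t=\phi(\x_t)+\frac12W_t+A_t+\frac{4\tau^2\omega}qV_t\ge0$. The preceding bounds, the recursion for $W_t$, and Lemma~\ref{lem:var} yield
\begin{equation}\label{eq:lyap}
\E_t\Psi_{t+1}\le\Psi_t-\tau\phi(\x_t)+\Bigl(22\tau^2\omega-\frac q{8\rho}\Bigr)Y_t+5\tau^2\omega\bar\sigma^2+\frac{\tau\sigma^2}{2\rho}+\frac\nu\rho .
\end{equation}
The coefficient of $Y_t$ is negative by \eqref{eq:param}.

It remains to bound $\Psi_0$. We have $V_0=\avg_i\norm{\nabla h_i(P_i\x_0)+\alpha U_i\x_0}^2$. Each map $u\mapsto h_i(w+u)+\frac\alpha2\norm u^2$ is $2\rho$-smooth, so a gradient step in every $u_i$ lowers $\phi$ by at least $V_0/(4\rho)$. Since $\phi\ge0$, this gives $V_0\le4\rho\phi(\x_0)$. By \eqref{eq:phi} and \eqref{eq:param},
\[
\Psi_0\le\bigl(1+\tfrac12+2+\tfrac{16}{200}\bigr)\phi(\x_0)\le4\Gap_\rho(\x_0)+\frac{2\sigma^2}\rho .
\]
Sum \eqref{eq:lyap} over $t<n$ and divide by $\tau n=320$. Convexity of $\phi$ and $\Gap_\rho\le\phi$ finish the proof.
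\end{proof}

\subsubsection{Completing the proof of Theorem~\ref{th:upper}}

\begin{proof}
\emph{Case $\lambda\ge\mu$.} From one stage to the next, $\rho$ stays fixed or is multiplied by $4$. By Lemmas~\ref{lem:gap}(b) and~\ref{lem:stage}, a stage of length $n$ multiplies the expected gap by at most $1/8$ and adds $\epsilon(n)$. Moreover, $\epsilon(n)\le4\epsilon(2n)$. There are $J\ge T/(4n_0)$ stages, and the last has length $n>T/8$. By Lemma~\ref{lem:gap}(c), the final gap satisfies
\[
\E\,\Gap_\rho\le8^{-J}E_0+2\epsilon(n)\le E_0e^{-cT/T_0}+C\Bigl(\frac{\omega(\sigma^2+\nu)}T+\frac{\sigma^2T_0^2}{\lambda T^2}+\frac{\nu T_0^2}{\lambda T}\Bigr).
\]
Since $qT\ge1$, we have $T_0^2/(\lambda T^2)\le1/(\mu_FT^2)+\omega/T$. Also $\omega=\frac1{\mu_F}(\frac1S+\frac N{\kappa_FS})\le T_0^2/\lambda$ and $a\ge\frac12$. Hence $\E\,\Gap_\rho\le C\varepsilon_T$. Lemma~\ref{lem:gap}(a) gives part (a). It also gives part (b), because
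\[
\avg_i\norm{\theta_i-\theta_i^*}^2\le2\norm{w-w^*}^2+\frac2{\lambda^2}\avg_i\norm{v_i-v_i^*}^2\le\frac{12\,\Gap_\rho}{\mu_F}.
\]

\emph{Case $\lambda<\mu$.} Consider one update \eqref{eq:small}, with $\rho=\rho_t\ge\mu$ and $g=\Loc_i(x_i,\rho)$. Let $\bar g=\E_tg$ and put
\[
x_i^*=\theta_i^*+v_i^*/\rho,\qquad d_i=x_i-x_i^*,\qquad H=M_\rho e_i(d_i),\qquad A=\norm{\bar g-\nabla h_i(x_i^*)}^2 .
\]
Then $H\ge\frac\mu4\norm{d_i}^2$, and the new error of client $i$ is $d_i-(g-v_i^*)/\rho$. Lemma~\ref{lem:oracle}(a) and (c) at $x_i$ and $x_i^*$, together with \eqref{eq:shift}, give
\[
\ip{\bar g-v_i^*,d_i}\ge H+\frac{A-\bar\sigma^2}{2\rho}.
\]
The function $M_\rho e_i$ is nonnegative and $\rho$-smooth, so Lemma~\ref{lem:oracle}(b) gives $\norm{\bar g-v_i^*}^2\le4\rho H+2\bar\sigma^2$. Since $v_i^*=\nabla M_\rho f_i(x_i^*)$, Lemma~\ref{lem:oracle}(a) gives $\norm{\bar g-v_i^*}^2\le\frac98A+9\sigma^2$. Combining these with weights $\frac19$ and $\frac89$ and adding the variance, we get $\E_t\norm{g-v_i^*}^2\le A+\rho H+6\bar\sigma^2$. Therefore
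\[
\E_t\norm{d_i-(g-v_i^*)/\rho}^2\le\norm{d_i}^2-\frac H\rho+\frac{7\bar\sigma^2}{\rho^2}\le\Bigl(1-\frac\mu{4\rho}\Bigr)\norm{d_i}^2+\frac{7\bar\sigma^2}{\rho^2}.
\]

Next, $d_i=(1-\frac\lambda\rho)(\theta_i-\theta_i^*)+\frac\lambda\rho\avg_j(\theta_j-\theta_j^*)$, so $\avg_i\norm{d_i}^2\le\avg_i\norm{\theta_i-\theta_i^*}^2$. Let $D_t$ be the expectation of the right side before round $t$, and let $\eta_t=\mu/\rho_t$. Each client participates with probability $q$, so
\[
D_{t+1}\le(1-q\eta_t/4)D_t+7q\eta_t^2\bar\sigma^2/\mu^2 .
\]
Since $\eta_{t+1}\ge\eta_t(1-q\eta_t/8)$, induction gives $D_t\le D_0\prod_{k<t}(1-q\eta_k/4)+56\eta_t\bar\sigma^2/\mu^2$. Thus
\[
\lambda D_T\le\lambda D_0e^{-qT/8}+\frac{C\lambda\bar\sigma^2}{\mu^2qT}\le C\varepsilon_T .
\]
The last step uses $\lambda D_0\le2E_0$, $T_0\ge1/q$, and $\lambda/\mu^2\le4a^2/\lambda$. Both parts follow, since $\E[F(w)-F^*]\le\lambda D_T/2$ and $\mu_F\le\lambda$.
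\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Every instance below has $f_i(\theta)=\frac\mu2\norm\theta^2-\ip{p_i,\theta}+\psi(\theta)$, where $\psi\ge0$ is convex, $\psi(0)=0$, and $\norm{p_i}^2\le\sigma^2/(qT)$. For such an instance,
\[
0\ge F(0)\ge F^*+\frac{\mu_F}2\Delta_0\ge-\frac{\max_i\norm{p_i}^2}{2\mu}+\frac{\sigma_*^2}{2\lambda}+\frac{\mu_F}2\Delta_0 .
\]
This gives the stated bound on $E_0$. In part (a) it suffices to prove the two terms separately.

\subsubsection{The first term of part (a)}

In dimension one, let $\tilde f_i(\theta;\xi)=\frac\mu2\theta^2-\xi\theta$ with $\xi\sim\mathcal N(\pm p,\gamma_f^2)$. The sign is common to all clients, and $p=\gamma_f/(2\sqrt{SBT})$. Then $w^*=\pm p/\mu$. The two laws of the $SBT$ samples have KL divergence $1/2$, and hence total variation at most $1/2$. For one of the signs, $|\hat w-w^*|\ge p/\mu$ with probability at least $1/4$. This gives the bound $\Gamma/(16ST)$. For $N=1$ it also gives the second term.

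\subsubsection{The second term of part (a)}

Let $N\ge2$, and put
\[
k=\min\{T,\lceil6qT+\log_2(8N)\rceil\},\qquad m=Bk,\qquad d=\lceil32\ln(16N)\rceil .
\]
With probability at least $7/8$, no client participates more than $k$ times, so none draws more than $m$ samples.

\emph{A code hidden by the noise.} For $\zeta\in\{\pm1\}^d$, let $P_\zeta=\mathcal N(\zeta/8,I_d)$. Let $Q_1$ be the uniform mixture of all $P_\zeta$. Draw $J=\lceil e^{d/16}\rceil$ independent uniform codewords $\zeta^1,\dots,\zeta^J$, and let $Q_0=\frac1J\sum_jP_{\zeta^j}$. We have
\[
\frac{dP_\zeta}{dQ_1}(z)=\prod_{l=1}^d\bigl(1+\zeta_l\tanh(z_l/8)\bigr),
\]
which has mean one over $\zeta$. Under $Q_1$ the coordinates are independent, with $\E z_l^2\le2$. So the expectation over the code satisfies
\[
\E\,\chi^2(Q_0\Vert Q_1)\le\frac1J\bigl(1+\E_{Q_1}\tanh^2(z_1/8)\bigr)^d\le\frac{e^{d/32}}J\le\frac1{16N}.
\]
Fix a code with $\chi^2(Q_0\Vert Q_1)\le1/(16N)$, and let $\mathcal C_0=\operatorname{conv}\{\pm\zeta^j\}$.

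For a uniform $\zeta$, Hoeffding's inequality shows that $\max_j|\ip{\zeta,\zeta^j}|\le d/2$ except with probability $2Je^{-d/8}\le1/(64N^2)$. On this event, projecting onto the direction of $\zeta$ gives
\begin{equation}\label{eq:far}
\dist(\zeta,\mathcal C_0)\ge\sqrt d/2 .
\end{equation}

\emph{The losses.} Put $\Lambda=\lambda+\mu$, $\epsilon=\sqrt{\mu/\Lambda}$, and $b=\gamma_f/(8\sqrt{2md})$. Let $\mathcal C=(b/\Lambda)\mathcal C_0$, and define the closed convex set $K=\{(x,t):\dist(x,\mathcal C)\le t\}$. For $\theta=(x,s)\in\mathbb R^d\times\mathbb R$, let
\[
\tilde f_i(\theta;\xi)=\frac\mu2\norm\theta^2+\frac\Lambda2\dist^2\bigl((x,\epsilon s),K\bigr)-\ip{\xi,x},\qquad
\xi\sim\mathcal N\Bigl(p_i,\frac{\gamma_f^2}dI_d\Bigr).
\]
These losses satisfy both assumptions and are $(\lambda+2\mu)$-smooth.

Group the clients into $\lfloor N/2\rfloor$ pairs, and give a leftover client $p_i=0$. Each pair independently draws a vector $\zeta$ and uses the means $b\zeta$ and $-b\zeta$. Under prior $0$, $\zeta$ is a uniformly chosen codeword. Under prior $1$, it is uniform on $\{\pm1\}^d$.

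Given $m$ samples from each member of a pair, their signed mean is sufficient for $\zeta$. After rescaling, its law is $Q_0$ under prior $0$ and $Q_1$ under prior $1$. Over all pairs the KL divergence is at most $1/32$, so the total variation is at most $1/8$. The participation schedule is independent of the instance and the samples. Adding the probability that some client draws more than $m$ samples, the two laws of $\hat w$ are within total variation $1/4$.

\emph{The minimizers.} Under prior $0$, $p_i/\Lambda\in\mathcal C$ for all $i$. So $(p_i/\Lambda,0)$ minimizes $f_i+\frac\lambda2\norm\cdot^2$. These points average to zero, and hence $w^*=0$.

Under prior $1$, the pairing and the symmetry of $\mathcal C$ make $F$ even in its first $d$ coordinates. Thus $w^*=(0,s^*)$. Write $\theta_i^*=(x_i,s_i)$, and let $(x_i-y_i,\ \epsilon s_i+t_i)$ be the projection of $(x_i,\epsilon s_i)$ onto $K$. The vector $(y_i,-t_i)$ is normal to $K$, and $K+(z,\norm z)\subseteq K$ for every $z$. Therefore $\norm{y_i}\le t_i$. The optimality conditions read
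\[
\Lambda x_i-p_i+\Lambda y_i=0,\qquad \mu s_i+\lambda(s_i-s^*)=\Lambda\epsilon t_i,\qquad \avg_is_i=s^* .
\]
Averaging the second gives $\avg_it_i=\epsilon s^*$. The first gives $x_i-y_i=p_i/\Lambda-2y_i$. Since the projection lies in $K$, we obtain $\dist(p_i/\Lambda,\mathcal C)\le\epsilon s_i+3t_i$, and so
\[
4\epsilon s^*\ge\avg_i\dist(p_i/\Lambda,\mathcal C).
\]
Except with probability $1/128$, \eqref{eq:far} holds for all pairs. At least $2/3$ of the clients are paired, so in that event $s^*\ge2r$, where $r:=b\sqrt d/(24\Lambda\epsilon)$.

\emph{Testing.} The total variation bound gives $\Pr_0(\norm{\hat w}\ge r)+\Pr_1(\norm{\hat w}<r)\ge3/4$. Hence the probabilities of $\norm{\hat w-w^*}\ge r$ under the two priors sum to at least $1/2$. Some instance therefore has
\[
\mu_F\E\norm{\hat w-w^*}^2\ge\frac{\mu_Fr^2}4=\frac{c\,\mu_F\gamma_f^2}{\Lambda\mu m}=\frac{c\,\Gamma}{\kappa_Fk}.
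\]

\subsubsection{Part (b)}

Let $n=4\lceil1+T(\log_2S+2)\rceil$ and $p^2=\gamma_f^2/(4Bn)$. For a small $\varsigma>0$, let $\varphi(t)=p(\sqrt{t^2+\varsigma^2}-\varsigma)$. Give every client the loss
\[
\tilde f(\theta;\xi)=\frac\mu2\norm\theta^2-p\theta_1+\sum_{j=1}^{n-1}2B\xi_j\,\varphi(\theta_j-\theta_{j+1}),\qquad \theta\in\mathbb R^n,
\]
where the $\xi_j$ are independent Bernoulli variables with mean $1/(2B)$. Here subscripts denote coordinates. Since $|\varphi'|\le p$, the gradient variance is at most $4Bnp^2=\gamma_f^2$.

The clients are identical, so $w^*$ minimizes $\E\tilde f$. For $\varsigma=0$, all coordinates of the minimizer equal $p/(\mu n)$: take the subgradient $p(1-j/n)$ on link $j$. By uniform convergence and strong convexity, we can fix $\varsigma>0$ so that every coordinate of $w^*$ is at least $p/(2\mu n)$.

Call link $j$ present in a batch if some sample in it has $\xi_j=1$. Links are present independently, each with probability at most $1/2$. Suppose link $j\ge1$ is absent. Then any nonnegative combination of the batch losses splits into a function of the first $j$ coordinates and a function of the others, and the latter is minimized at zero. Its gradients and proximal points therefore preserve the span of the first $j$ coordinates.

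Suppose all vectors are supported on the first $k\ge1$ coordinates before a round. A participant can extend this support by $r$ coordinates only if links $k,\dots,k+r-1$ are all present in its batch. This has probability at most $2^{-r}$. The expected extension in one round is thus at most $\sum_{r\ge1}\min\{1,S2^{-r}\}\le\log_2S+2$. By Markov's inequality, with probability at least $1/2$ the output vanishes on the last $n/2$ coordinates. Hence
\[
\mu_F\E\norm{\hat w-w^*}^2\ge\frac{\mu_F}2\cdot\frac n2\cdot\frac{p^2}{4\mu^2n^2}=\frac\Gamma{64n^2},
\]
which completes the proof of Theorem~\ref{th:lower}. \qed

\subsection{Proof of Proposition~\ref{prop:short}}

\begin{proof}
Let $\hat g$ be the mean of the returned vectors in round $t$, and let $r_t=F(w_t)-F^*$. Lemma~\ref{lem:oracle}(a) and (c) with $\rho=\lambda$, applied at $w_t$ and $w^*$, give
\[
\ip{\E_t\hat g,w_t-w^*}\ge r_t-\frac{\bar\sigma^2}{2\lambda}.
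\]
Lemma~\ref{lem:oracle}(b), the subset variance formula, and \eqref{eq:coco} give
\[
\E_t\norm{\hat g}^2\le4\avg_i\norm{\nabla F_i(w_t)-v_i^*}^2+4\sigma_S^2+2\bar\sigma^2\le8\lambda r_t+4\sigma_S^2+2\bar\sigma^2 .
\]
Using $\eta\le1/(8\lambda)$ and $r_t\ge\frac{\mu_F}2\norm{w_t-w^*}^2$, we obtain
\[
\E_t\norm{w_{t+1}-w^*}^2\le\Bigl(1-\frac{\eta\mu_F}4\Bigr)\norm{w_t-w^*}^2-\frac\eta2r_t+4\eta^2\sigma_S^2+\frac{5\eta\bar\sigma^2}{4\lambda}.
\]
Multiply by $(1-\eta\mu_F/4)^{-(t+1)}$ and sum over $t<T$. These weights total at least $4(e^{\eta\mu_FT/4}-1)/(\eta\mu_F)$, and convexity of $F$ gives the claim.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{pfedme} C.~T. Dinh, N.~H. Tran, T.~D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020. arXiv:2006.08848.
\bibitem{hhhr} F. Hanzely, S. Hanzely, S. Horv\'ath, P. Richt\'arik. Lower bounds and optimal algorithms for personalized federated learning. arXiv:2010.02372.
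\bibitem{hzk} F. Hanzely, B. Zhao, M. Kolar. Personalized federated learning: A unified framework and universal optimization techniques. TMLR, 2023. arXiv:2102.09743.
\bibitem{mhr} K. Mishchenko, S. Hanzely, P. Richt\'arik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806.
\bibitem{yu} X. Yu, Z. He, Y. Sun, L. Xue, R. Li. Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. ICML, 2025. arXiv:2410.08934.
\bibitem{pn} A. Patrascu, I. Necoara. Nonasymptotic convergence of stochastic proximal point algorithms for constrained convex optimization. arXiv:1706.06297.
\bibitem{graph} B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222.
\bibitem{interp} K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354.
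\bibitem{saga} A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
\bibitem{adiana} Z. Li, D. Kovalev, X. Qian, P. Richt\'arik. Acceleration for compressed gradient descent in distributed and federated optimization. arXiv:2002.11364.
\bibitem{hhy} Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297.
\bibitem{masg} N.~S. Aybat, A. Fallah, M. G\"urb\"uzbalaban, A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. NeurIPS, 2019.
\bibitem{rgem} G. Lan, Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. arXiv:1711.05762.
\bibitem{asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481.
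\bibitem{alexr} B. Wang, T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. ICML, 2025. arXiv:2312.02277.
\bibitem{cailow} T.~T. Cai, M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
\bibitem{wyner} A.~D. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J.~C. Duchi, D.~J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
\bibitem{wbss} B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
\bibitem{bc} H.~H. Bauschke, P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
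\bibitem{mu} M. Mitzenmacher, E. Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.
\end{thebibliography}

\end{document}
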